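# Label-Free Augmentation of Inverse Regression: A Square-Root Threshold for Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel information augmentation revises a dimension reduction estimator using the covariates but not the responses. We determine how much such a revision can gain when the $N$ covariate vectors are Gaussian, so that by themselves they say nothing about the index space. The index dimension is fixed, and the covariate dimension satisfies $p\to\infty$ and $p=o(N)$. We consider updates that are stable under negligible changes of their input and that asymptotically never harm sliced inverse regression, whatever the link. If $p=O(\sqrt N)$, no such update gains anything to first order. If $p/\sqrt N\to\infty$, the largest gain is the squared norm of the gradient part of a vector field determined by the estimator and the link. One extra least squares fit attains it. In canonical generalized linear models, the same step brings the least squares direction to the Fisher information bound, without seeing the responses or knowing the model.

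## 1 Introduction

In sufficient dimension reduction, a response $Y$ depends on a $p$ dimensional covariate $X$ only through $\beta^{\mathrm T}X$, where $\beta$ is a $p\times d$ matrix. The conditional law of $Y$, which we call the link, is left unspecified. Sliced inverse regression (SIR) [7] and sliced average variance estimation (SAVE) [3] estimate the column space of $\beta$ under the linearity and constant variance conditions on $X$.

The kernel information augmentation (KIA) algorithm of [1] aims to improve these estimators by using the two conditions once more. Its inputs are unusual. It receives the initial estimator and the covariates, and it never reads a response. For Gaussian covariates both conditions hold for every subspace, and the population version of KIA returns its input. This raises a question: *Can any procedure with these inputs improve on SIR when the link is unknown?*

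We show that it can, once $p$ is much larger than $\sqrt N$. Overfitting moves each fitted index $\widehat\beta^{\mathrm T}X_i$ by a systematic amount of order $p/N$ that depends on the link. The fitted indices therefore fail to be Gaussian, and the failure becomes visible when $p/N$ exceeds the sampling error $N^{-1/2}$. We turn it into a correction of $\widehat\beta$. We also prove that the threshold and the size of the correction are optimal among stable updates that never harm SIR. When $d\ge2$, a displacement can stir the indices without changing their distribution. That part of the error stays out of reach throughout the range $p=o(N)$.

The closest earlier work is that of Ma and Zhu [9], continued in [8]. For fixed $p$, they show that relying on the linearity condition costs efficiency, and they recover the loss with estimating equations that use the responses. In high dimensions, Sawaya, Uematsu and Imaizumi [12] estimate the link from the responses and then refit. Retraining on predicted labels is analyzed in [4] for covariates that already separate the classes, and [6] combines predictions with labels optimally for a known model. It is also known that a prescribed loss of logistic type can be minimized from the covariates and $\sum_iY_iX_i$ alone [10]. The overfitting shift itself is familiar; see [2]. Our update has no responses, no known link and no structure in the covariates. To our knowledge, neither the threshold nor the optimal gain has been identified before. We do not use the fixed-$p$ variance formulas stated in [1].

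**Notations and the loss.** For a full rank $p\times d$ matrix $b$, let $P_b$ project onto its column space and let $Q_b=I-P_b$. Matrices carry the Frobenius norm and inner product. Functions on $\mathbb R^d$ carry those of $L^2\{N(0,I_d)\}$. We write

$$r=\sqrt{p/N},\qquad \operatorname{dist}(b,b')=\|P_b-P_{b'}\|/\sqrt2,\qquad \ell(b)=\operatorname{dist}(b,\beta)^2/r^2 .$$

A *limit risk* of an estimator is the mean of a subsequential limit law of its loss $\ell$ on $[0,\infty]$. By Fatou's lemma, a lower bound on all limit risks also bounds $\liminf E\ell$. Proofs are in the Appendix.

## 2 Label-Free Augmentation on the Sufficient Dimension Reduction

### 2.1 The algorithm and its properties

We work under the following conditions.

**(C1)** The dimension $d$ is fixed, $p\to\infty$ and $p/N\to0$. The covariates $\mathbf X=(X_1,\dots,X_N)$ are independent $N(0,I_p)$ vectors. The matrix $\beta$ is independent of $\mathbf X$ and uniform on $\mathrm{St}=\{b:b^{\mathrm T}b=I_d\}$. Each $Y_i$ is drawn independently from a fixed link given $T_i=\beta^{\mathrm T}X_i$. Independent Bernoulli$(\rho)$ variables $J_i$ mark the labeled observations, where $0<\rho\le1$ is fixed.

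**(C2)** With $W_i=Q_\beta X_i$, the initial estimator satisfies

$$\operatorname{dist}(\widehat\beta,\beta+\Delta_\xi)=o_p(r),\qquad \Delta_\xi=N^{-1}\sum_{i=1}^NW_i\xi_i^{\mathrm T}.$$

Here $\xi_i=\xi(T_i,Y_i,J_i)\in\mathbb R^d$ for a fixed square integrable function $\xi$ with $E\xi=0$ and $E\xi T^{\mathrm T}=0$.

To check (C2) for SIR and SAVE, let $Y$ be a slice label with finitely many values of positive probability. Let $\widehat\Sigma_0$ be the covariance matrix of the labeled covariates, and let $\widehat\pi_h$ and $\widehat\Sigma_h$ be the proportion and covariance matrix of slice $h\ge1$. SIR $(j=1)$ and SAVE $(j=2)$ take the $d$ leading eigenvectors of $\widehat\Lambda=\sum_h\widehat\pi_h(I-\widehat\Sigma_0^{-1}\widehat\Sigma_h)^j$.

**Proposition 1.** *Assume (C1). Let $\mu_Y=E(T\mid Y)$ and $D_Y=I-\operatorname{cov}(T\mid Y)$, and suppose $C=ED_Y^j$ is invertible. Then (C2) holds with*

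$$\xi=\rho^{-1}JC^{-1}\big[E\{D_Y^{j-1}(I-D_Y)\}\,T-D_Y^{j-1}(T-\mu_Y)\big].$$

*For SIR this is $\xi=\rho^{-1}J(C^{-1}\mu_Y-T)$.*

For any estimator satisfying (C2), define

$$a(t)=E(\xi\mid T=t),\qquad v=E|\xi-a(T)|^2 .$$

Its loss converges in probability to $v+\|a\|^2$, by Lemma 2(a) below. The vector field $a$ belongs to the space $\mathcal H$ of square integrable fields orthogonal to all affine fields.

Let $\mathcal F$ consist of the functions obtained from a Schwartz function by subtracting its projection on the polynomials of degree at most two. Let $\mathcal F_K$ be the subspace obtained from the functions $q(t)e^{-|t|^2/4}$, where $q$ is a polynomial of degree at most $K$. Let $\Pi$ and $\Pi_K$ be the orthogonal projections of $\mathcal H$ onto the closure of $\nabla\mathcal F$ and onto $\nabla\mathcal F_K$. Thus $\Pi a$ is the gradient part in the Gaussian Helmholtz decomposition of $a$. When $d=1$, $\Pi a=a$.

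Choose a basis $(f_k)$ of $\mathcal F_K$ whose gradients are orthonormal. Let $\bar X$ and $\widehat\Sigma$ be the mean and covariance matrix of all $N$ covariates.

> **Algorithm 1** Update $\widehat\beta$
>
> **Inputs:** $\widehat\beta$ and $X_1,\dots,X_N$.
>
> **Step 1:** Set $b=\widehat\beta(\widehat\beta^{\mathrm T}\widehat\Sigma\widehat\beta)^{-1/2}$ and $t_i=b^{\mathrm T}(X_i-\bar X)$.
>
> **Step 2:** Compute $c_k=p^{-1}\sum_{i=1}^Nf_k(t_i)$ and $\widehat a=\sum_kc_k\nabla f_k$.
>
> **Step 3:** Return $\widetilde\beta=b-\widehat\Sigma^{-1}N^{-1}\sum_{i=1}^N(X_i-\bar X)\,\widehat a(t_i)^{\mathrm T}$.

Step 2 divides by $p$ rather than $N$, so it magnifies the departure from normality by $N/p$. Since $\mathcal F_K$ is invariant under orthogonal maps, the output subspace depends on $\widehat\beta$ only through its column space.

We compare Algorithm 1 with other *updates*. These are measurable maps $U(b)=U_N(P_b,\mathbf X)$ that return a $d$ dimensional subspace.

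* An update is **stable** if, for every $M$ and every $\epsilon_N\to0$, we have $\sup\operatorname{dist}\{U(b),U(b')\}=o_p(r)$ in outer probability. The supremum is over $b,b'$ within distance $Mr$ of $\beta$ and within distance $\epsilon_Nr$ of each other.
* An update is **safe** if it does not harm SIR with $d+1$ slices. That is, for every link with $d+1$ response values and invertible $C$, all limit risks of $U(\widehat\beta_{\rm sir})$ are at most $v+\|a\|^2$.

**Theorem 1.** *Assume (C1) and $p/\sqrt N\to\infty$. For fixed $K$, Algorithm 1 is stable and safe, and for every estimator satisfying (C2),*

$$\ell(\widetilde\beta)\to v+\|a-\Pi_Ka\|^2\quad\text{in probability}.$$

*There is a sequence $K_N\to\infty$, depending only on $d$ and the sequence $p=p_N$, for which the algorithm is stable and safe and, for every such estimator,*

$$\ell(\widetilde\beta)\to v+\|a-\Pi a\|^2\quad\text{in probability}.$$

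The squared error therefore drops by $(p/N)\|\Pi a\|^2$ to first order. The algorithm need not know the link, the initial method or which observations were labeled. SIR, SAVE and Algorithm 1 are affine equivariant. For them, the conclusion also holds for each fixed $\beta$ and for Gaussian covariates with unknown mean and nonsingular covariance, with the loss measured on the standardized scale.

### 2.2 Optimality of the threshold and of the gain

**Theorem 2.** *Assume (C1). Let $U$ be stable and let $\widehat\beta$ satisfy (C2).*

1. *Every limit risk of $U(\widehat\beta)$ is at least $v$.*
2. *If $U$ is safe, every limit risk of $U(\widehat\beta)$ is at least $v+\|a-\Pi a\|^2$.*
3. *If $U$ is safe and $p=O(\sqrt N)$, then $\ell\{U(\widehat\beta)\}\to v+\|a\|^2$ in probability.*

Above the threshold, Algorithm 1 with $K=K_N$ is thus the best stable and safe update for all links at once. When $d=1$, no stable update beats it, even one designed for the true link. At or below the threshold, a stable and safe update leaves the limiting loss unchanged.

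There is also a bound that does not require safety. Let $\mathcal A\subset\mathcal H$ consist of the fields that are a Schwartz field plus an affine field. For $s\in\mathcal A$, define the Gaussian divergence $\delta s(t)=t^{\mathrm T}s(t)-\operatorname{div}s(t)$. Integration by parts gives $\langle\delta s,f\rangle=\langle s,\nabla f\rangle$, and hence $\delta\mathcal A\subset\mathcal F$ and $\nabla\mathcal F\subset\mathcal A$.

**Theorem 3.** *Assume (C1). Consider two links, each with an estimator satisfying (C2), and let $(a_0,v_0)$ and $(a_1,v_1)$ be the associated quantities. Suppose $s=a_1-a_0\in\mathcal A$ and $pN^{-1/2}\|\delta s\|\to\tau<\infty$. For any stable update, the losses $\ell_0,\ell_1$ after updating satisfy*

$$\liminf\,(E\ell_0+E\ell_1)\ge v_0+v_1+\|s\|^2\,E\frac{1}{1+e^{\tau^2/2-\tau Z}},\qquad Z\sim N(0,1).$$

When $\tau=0$, the last term is $\|s\|^2/2$, which is the total error of guessing the midpoint of $a_0$ and $a_1$. This happens for every $s\in\mathcal A$ if $p=o(\sqrt N)$. It happens for every $p=o(N)$ if $\delta s=0$.

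**Remark 1.** *Some restriction like stability is needed for "label-free" to have a meaning. With $d=1$, $\rho=1$ and two slices, different partitions of the sample almost surely give different SIR directions. An exhaustive search with infinite precision then recovers the labels, up to a swap. Stability excludes this, and it allows every update whose Lipschitz constant in $P_b$ is bounded in probability.*

## 3 Label-Free Augmentation on the Generalized Linear Model

### 3.1 Efficiency of updated least squares

We now take the least squares slope as the initial estimator. For binary responses it has the same direction as SIR.

**Corollary 1.** *Assume (C1) with $d=\rho=1$ and $p/\sqrt N\to\infty$. Suppose $EY^2<\infty$ and $c=E(TY)\ne0$. Algorithm 1 with $K=K_N$, applied to the least squares slope, satisfies*

$$\ell(\widetilde\beta)\to E\operatorname{var}(Y\mid T)/c^2\quad\text{in probability}.$$

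*If $Y$ given $T$ follows a natural exponential family with parameter $\alpha+\theta T$ and cumulant function $\psi$, this limit equals $\{\theta^2E\psi''(\alpha+\theta T)\}^{-1}$.*

The last expression is the inverse Fisher information for each direction orthogonal to $\beta$. The same update therefore attains it in both logistic and Poisson regression.

### 3.2 A probit example

Let $Y=1\{\sqrt\kappa\,T+\sqrt{1-\kappa}\,\varepsilon>0\}$, with $\varepsilon$ an independent standard normal variable. Then $c^2=\kappa/(2\pi)$ and $E\operatorname{var}(Y\mid T)=\arccos(\kappa)/(2\pi)$. Table 1 evaluates the resulting limits.

Table 1: Limiting loss under the conditions of Corollary 1, computed from the formulas.

| $\kappa$ | SIR: $\pi/(2\kappa)-1$ | Updated SIR: $\arccos(\kappa)/\kappa$ |
|---|---|---|
| 0.5 | 2.142 | 2.094 |
| 0.9 | 0.745 | 0.501 |
| 0.99 | 0.587 | 0.143 |
| 1 | 0.571 | 0 |

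Without noise, the update improves the rate itself, from order $p/N$ to $o_p(p/N)$.

## 4 Conclusion

For Gaussian covariates with $\sqrt N\ll p\ll N$, the fitted indices reveal the gradient part of an estimator's systematic error, and Algorithm 1 removes it. No stable and safe update removes more, and none removes anything when $p\to\infty$ with $p=O(\sqrt N)$. The results are asymptotic, and we give no explicit rate for $K_N$. Non-Gaussian covariates and $p$ proportional to $N$ are not covered.

## Appendix: Proofs

We use the standard bounds $\bar X=O_p(r)$ and $\|\widehat\Sigma-I\|_{\rm op}=O_p(r)$, and their analogues for the labeled sample and the slices. We also use

$$\operatorname{dist}(\beta+\Theta,\beta+\Theta')=\|Q_\beta(\Theta-\Theta')\|+O(r^2)\qquad\text{for }\Theta,\Theta'=O(r).\tag{1}$$

For $a\in\mathcal H$ and $b\in\mathrm{St}$, put

$$\Delta_a(b)=N^{-1}\sum_iQ_bX_i\,a(b^{\mathrm T}X_i)^{\mathrm T},\qquad \Delta_a=\Delta_a(\beta).$$

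### A.1 Two preliminary lemmas

The first lemma is a form of the classical Helmholtz decomposition.

**Lemma 1.** *We have $\Pi_Ka\to\Pi a$ for each $a\in\mathcal H$. The set $\{s\in\mathcal A:\delta s=0\}$ is dense in $\ker\Pi$, and $\ker\Pi=\{0\}$ when $d=1$. In particular, $\mathcal A$ is dense in $\mathcal H$.*

*Proof.* The first claim holds because Hermite functions span a dense subspace of the Schwartz space.

Fields in $\mathcal A$ with $\delta s=0$ are orthogonal to $\nabla\mathcal F$. Suppose $u\in\mathcal H$ is orthogonal to both families. Put $\partial_j^*=t_j-\partial_j$. If $\omega$ is a Schwartz function minus its mean, then $s=e_j\partial_k^*\omega-e_k\partial_j^*\omega$ lies in $\mathcal A$ and has $\delta s=0$. By a smooth cutoff, $u$ is also orthogonal to this field when $\omega$ is a nonconstant Hermite polynomial. Likewise, it is orthogonal to $\nabla f$ when $f$ is a Hermite polynomial of degree at least three.

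Let $u_m$, $m\ge2$, be the component of $u$ of Hermite degree $m$. The first orthogonality says that $u_m$ has zero curl, so $u_m=\nabla f$ with $f$ of Hermite degree $m+1$. The second gives $\|u_m\|^2=\langle u,\nabla f\rangle=0$. When $d=1$ the curl condition is vacuous, so orthogonality to $\nabla\mathcal F$ suffices. ∎

Let $\eta=r^2+N^{-1/2}$, so that $\eta=o(r)$. Define the convex set

$$\mathcal N_M=\{(b,u)\in\mathbb R^{p\times d}\times\mathbb R^d:\ \|b-\beta\|\le Mr,\ \ \|\beta^{\mathrm T}b-I\|+|u|\le M\eta\}.$$

**Lemma 2.** *Fix $M$, $a\in\mathcal A$ and $f\in\mathcal F$.*

*(a) For square integrable functions $\xi,\xi'$ of $(T,Y,J)$, we have $r^{-2}\langle\Delta_\xi,\Delta_{\xi'}\rangle\to E\xi^{\mathrm T}\xi'$ in probability.*

*(b) Uniformly on $\mathcal N_M$, $\;N^{-1}\sum_iX_i\,a(b^{\mathrm T}X_i+u)^{\mathrm T}=\Delta_a+o_p(r)$.*

*(c) Uniformly on $\mathcal N_M$,*

$$N^{-1}\sum_if(b^{\mathrm T}X_i+u)=N^{-1}\sum_if(T_i)+\langle\Delta_{\nabla f},b-\beta\rangle+o_p(r^2).$$

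*(d) Let $\beta'\in\mathrm{St}$ be random, with $(\beta',0)\in\mathcal N_M$ with probability tending to one. If the law of $(\beta',\mathbf X)$ is contiguous to that of $(\beta,\mathbf X)$, then $\Delta_g(\beta')=\Delta_g+o_p(r)$ for every $g\in\mathcal H$.*

*Proof.* (a) Condition on $\beta$ and the $\xi_i$. In an orthonormal basis of $\beta^\perp$, the matrix $\Delta_\xi$ has $p-d$ independent $N(0,N^{-2}\sum\xi_i\xi_i^{\mathrm T})$ rows. Apply the law of large numbers and polarize.

(b) Condition on $\beta$. At $(\beta,0)$ the remainder is $\beta N^{-1}\sum T_ia(T_i)^{\mathrm T}=O_p(N^{-1/2})$. For general $(b,u)$ and a $p\times d$ matrix $A$ with $\|A\|\le1$, set

$$z=(b-\beta)^{\mathrm T}X+u,\qquad S=r^{-1}(A^{\mathrm T}X)^{\mathrm T}\{a(T+z)-a(T)\}.$$

It suffices to show that the sample mean of $S$ tends to zero uniformly in $(A,b,u)$.

The vector $z-b^{\mathrm T}W$ has $L^2$ norm $O(\eta)$, and $a$ has bounded first and second derivatives. Writing $a'$ for its Jacobian, Taylor's formula gives

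$$ES=r^{-1}\operatorname{tr}\{Ea'(T)\,b^{\mathrm T}Q_\beta A\}+O(\eta/r+r)=o(1),$$

because $Ea'(T)=Ea(T)T^{\mathrm T}=0$.

Moreover, $|S|$ is at most a constant times $|A^{\mathrm T}X||z|/r$, so $S$ has bounded subexponential norm. On the event $\|N^{-1}\sum X_iX_i^{\mathrm T}\|_{\rm op}\le2$, Cauchy–Schwarz shows that the sample mean of $S$ is Lipschitz in $(A,(b-\beta)/r,u/r)$, with a bounded constant. These parameters have an $\epsilon$-net of size $e^{C_\epsilon p}$. At each net point, Bernstein's inequality bounds the probability of a deviation larger than $\epsilon$ by $2e^{-c_\epsilon N}$. Since $p=o(N)$, a union bound proves (b).

(c) Integrate along the segment from $(\beta,0)$ to $(b,u)$. By (b), the gradient in $b$ is $\Delta_{\nabla f}+o_p(r)$. The gradient in $u$ is uniformly $O_p(r)$, because $\nabla f$ is Lipschitz with mean zero. Finally, $|u|=o(r)$.

(d) For $a\in\mathcal A$, part (b) and $Q_b-Q_\beta=O(r)$ give

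$$\Delta_a(b)=\Delta_a+o_p(r)\quad\text{uniformly over }b\in\mathrm{St}\text{ with }(b,0)\in\mathcal N_M.\tag2$$

By (a) and contiguity, both $\|\Delta_{g-a}(\beta)\|/r$ and $\|\Delta_{g-a}(\beta')\|/r$ tend to $\|g-a\|$ in probability. Let $a\to g$. ∎

### A.2 Proof of Proposition 1

In operator norm, $A_h=I-\widehat\Sigma_0^{-1}\widehat\Sigma_h=\beta D_h\beta^{\mathrm T}+O_p(r)$. Hence $\widehat\Lambda=\beta C\beta^{\mathrm T}+O_p(r)$, and $\widehat\Lambda$ is similar to a symmetric matrix through $\widehat\Sigma_0^{1/2}$. Its leading invariant subspace is therefore spanned by $\beta+\Theta$, with $\beta^{\mathrm T}\Theta=0$ and $\Theta=O_p(r)$. Applying $Q_\beta$ to the invariance equation gives $\Theta=Q_\beta\widehat\Lambda\beta C^{-1}+O_p(r^2)$.

Expanding the inverse gives

$$Q_\beta A_h^j\beta=\{Q_\beta\widehat\Sigma_0\beta(I-D_h)-Q_\beta\widehat\Sigma_h\beta\}D_h^{j-1}+O_p(r^2).$$

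Up to $o_p(r)$,

$$Q_\beta\widehat\Sigma_0\beta=\frac1{\rho N}\sum_iJ_iW_iT_i^{\mathrm T},\qquad \widehat\pi_hQ_\beta\widehat\Sigma_h\beta=\frac1{\rho N}\sum_{i:Y_i=h}J_iW_i(T_i-\mu_h)^{\mathrm T}.$$

Substitution yields the stated $\xi$. Conditioning on $Y$ shows that $E\xi=0$ and $E\xi T^{\mathrm T}=0$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Fix $K$ and $M$. Any input within distance $Mr$ of $\beta$ can be represented as $\beta+\Theta$, with $\beta^{\mathrm T}\Theta=0$ and $\|\Theta\|\le2Mr$. The estimates below are uniform in $\Theta$.

We have $(\beta+\Theta)^{\mathrm T}\widehat\Sigma(\beta+\Theta)=I+O_p(\eta)$. Thus Step 1 gives $b=\beta+\Theta+O_p(\eta)$ and $b^{\mathrm T}\bar X=O_p(\eta)$, and Lemma 2 applies. Write $\Delta_k=\Delta_{\nabla f_k}$. By Lemma 2(c),

$$c_k=p^{-1}\sum_if_k(T_i)+r^{-2}\langle\Delta_k,\Theta\rangle+o_p(1).$$

The first term is $O_p(\sqrt N/p)=o_p(1)$. This is the only use of the threshold.

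By Lemma 2(b), Step 3 subtracts $\sum_kc_k\Delta_k+o_p(r)$. By Lemma 2(a), the matrices $\Delta_k/r$ are asymptotically orthonormal. If $\mathsf P_K$ is the orthogonal projection of $\mathbb R^{p\times d}$ onto their span, then

$$\widetilde\beta=\beta+(I-\mathsf P_K)\Theta+o_p(r).\tag3$$

Together with (1), this proves stability. For an estimator satisfying (C2), $\Theta=\Delta_\xi+o_p(r)$. Lemma 2(a) then gives the limit $E|\xi|^2-\|\Pi_Ka\|^2=v+\|a-\Pi_Ka\|^2$, and safety follows.

The uniform statement (3) involves only $(\beta,\mathbf X)$. A diagonal argument therefore gives one sequence $K_N\to\infty$, free of the link and the estimator, for which (3) holds for every fixed $M$. Stability follows as before. The ranges of $\mathsf P_K$ increase with $K$, so Lemma 1 gives

$$\ell(\widetilde\beta)\le v+\|a-\Pi a\|^2+o_p(1).$$

The update is thus safe. Theorem 2(2), which is proved below without Theorem 1, shows that every limit law has mean at least $v+\|a-\Pi a\|^2$. Every limit law is therefore the point mass at this value. ∎

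For Corollary 1, put $\xi=(Y-EY)/c-T$. The least squares slope divided by $c$ equals

$$\beta+\widehat\Sigma^{-1}\widehat{\operatorname{cov}}(X,\xi)=\{1+o_p(1)\}\beta+\Delta_\xi+o_p(r).$$

So (C2) holds with $v=E\operatorname{var}(Y\mid T)/c^2$, and Theorem 1 applies with $\Pi a=a$. In the exponential family, $\operatorname{var}(Y\mid T)=\psi''(\alpha+\theta T)$, and Stein's identity gives $c=\theta E\psi''(\alpha+\theta T)$. ∎

### A.4 Removing the noise from the lower bounds

From now on, $U$ is a fixed stable update. For $a\in\mathcal H$, put

$$\lambda_a=\ell\{U(\beta+\Delta_a)\},$$

which is a function of $(\beta,\mathbf X)$. Stability and Lemma 2(a) imply that, for every $\epsilon>0$,

$$\lim_{g\to a}\ \limsup_N\ P\big(|\lambda_g^{1/2}-\lambda_a^{1/2}|>\epsilon\big)=0 .$$

Since $\mathcal H$ is separable, every subsequence has a further subsequence along which each $\lambda_a$ has a limit law $\nu_a$ on $[0,\infty]$. It suffices to work along such a subsequence. The map $a\mapsto\nu_a$ is weakly continuous, so the mean $R(a)$ of $\nu_a$ is lower semicontinuous.

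**Lemma 3.** *Under (C2), the law of $\ell\{U(\widehat\beta)\}$ converges to $\nu_a$ shifted by $v$.*

*Proof.* We first couple the noise with a Gaussian matrix, using the martingale embedding method of [5] conditionally on the covariates. Fix $\beta$ and identify $\beta^\perp$ with $\mathbb R^q$, where $q=p-d$. Realize $(Y_i,J_i)$ as a function of $T_i$ and $B_i(1)$, where the $B_i$ are independent Brownian motions, independent of $\mathbf X$. Itô's representation gives

$$\xi_i-a(T_i)=\int_0^1\sigma_i(t)\,dB_i(t),$$

where $\sigma_i$ depends only on $T_i$ and $B_i$. Put $V_t=E\sigma_i(t)\sigma_i(t)^{\mathrm T}$ and $V=\int_0^1V_t\,dt$, so that $\operatorname{tr}V=v$.

On an enlarged probability space, the vectorization of $\sqrt N(\Delta_\xi-\Delta_a)$ equals $\int_0^1\Gamma_t^{1/2}d\widetilde B_t$, where

$$\Gamma_t=N^{-1}\sum_i\sigma_i(t)\sigma_i(t)^{\mathrm T}\otimes W_iW_i^{\mathrm T},\qquad E\Gamma_t=V_t\otimes I_q.$$

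Here $\widetilde B$ is a Brownian motion in a filtration that contains $\mathbf X$ at time zero, so it is independent of $\mathbf X$. Define $G$ by $\operatorname{vec}(\sqrt NG)=\int_0^1(E\Gamma_t)^{1/2}d\widetilde B_t$. Given $(\beta,\mathbf X)$, it has $q$ independent $N(0,V/N)$ rows.

The Powers–Størmer inequality [11] states that $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|_{\rm tr}$ for positive semidefinite $A$ and $B$, where $\|\cdot\|_{\rm tr}$ is the trace norm. Apply it with Itô's isometry, and split $\Gamma_t$ according to whether $|\sigma_i(t)|\le m$. This gives

$$
\begin{aligned}
NE\|\Delta_\xi-\Delta_a-G\|^2&\le\int_0^1E\|\Gamma_t-E\Gamma_t\|_{\rm tr}\,dt\\
&\le m^2\sqrt{dq}\sqrt{q(q+2)/N}+2q\int_0^1E\big[|\sigma_1(t)|^2\,1\{|\sigma_1(t)|>m\}\big]dt .
\end{aligned}
$$

Divide by $p$, and let $N$ and then $m$ tend to infinity. We obtain $\Delta_\xi=\Delta_a+G+o_p(r)$.

Now set $\beta'=(\beta+G)(I+G^{\mathrm T}G)^{-1/2}$. The pair $(\beta,\beta')$ is independent of $\mathbf X$, and its law is invariant under orthogonal maps of $\mathbb R^p$. In particular, $(\beta',\mathbf X)$ has the same law as $(\beta,\mathbf X)$. By Lemma 2(d), $\widehat\beta$ is within distance $o_p(r)$ of $\beta'+\Delta_a(\beta')$. By stability, we may replace $U(\widehat\beta)$ with $U\{\beta'+\Delta_a(\beta')\}$. Let $\widetilde Q$ project onto the orthogonal complement of this subspace. It is a function of $(\beta',\mathbf X)$.

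Put $G'=Q_{\beta'}\beta$. Then $\beta=\beta'+G'+O_p(r^2)$ and $\|G'\|^2/r^2\to v$. Given $(\beta',\mathbf X)$, the law of $G'$ is invariant under orthogonal maps that fix $\beta'$. Hence

$$\|(I-\widetilde Q)G'\|=O_p(r/\sqrt p),\qquad \langle\widetilde Q\beta',G'\rangle=\|\widetilde Q\beta'\|\,O_p(r/\sqrt p).$$

The variable $\lambda'=\|\widetilde Q\beta'\|^2/r^2$ has the law of $\lambda_a$, and

$$\|\widetilde Q\beta\|^2/r^2=\lambda'+v+(1+\sqrt{\lambda'})\,o_p(1).\qquad∎$$

### A.5 The information about the link

The field $b\mapsto\Delta_s(b)$ is tangent to $\mathrm{St}$. The next lemma shows that its flow changes the uniform law by an amount governed by $\delta s$.

**Lemma 4.** *Let $s\in\mathcal A$ and suppose $pN^{-1/2}\|\delta s\|\to\tau<\infty$. Let $\Phi_t$ be the flow of $\Delta_s(\cdot)$, and put $\beta'=\Phi_1(\beta)$. Then $\beta'=\beta+\Delta_s+o_p(r)$, and for some $M$ we have $(\beta',0)\in\mathcal N_M$ with probability tending to one. The density $L_N$ of the law of $(\beta',\mathbf X)$ relative to that of $(\beta,\mathbf X)$ satisfies*

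$$L_N(\beta,\mathbf X)\to e^{\tau Z-\tau^2/2}\quad\text{in distribution}.$$

*Proof.* Take $m=\|s\|+1$ and $M=2m^2$. By (2) and Lemma 2(a), with probability tending to one the path $b_t=\Phi_t(\beta)$ has speed at most $mr$ while $(b_t,0)\in\mathcal N_M$. Since $b_t^{\mathrm T}\dot b_t=0$, we also have

$$\|\beta^{\mathrm T}\dot b_t\|=\|(\beta-b_t)^{\mathrm T}\dot b_t\|\le m^2r^2\qquad(|t|\le1)$$

up to the exit time. So the path does not exit for $|t|\le1$, and (2) gives

$$b_t=\beta+t\Delta_s+o_p(r)\quad\text{uniformly in }|t|\le1.\tag4$$

We next compute the divergence of $\Delta_s(\cdot)$ on $\mathrm{St}$. Tangent directions $b\Omega$, with $\Omega$ skew, contribute zero. Indeed, they leave $Q_b$ unchanged, so the derivative of $\Delta_s$ has columns orthogonal to $b$. The direction $we_j^{\mathrm T}$, with $w$ a unit vector orthogonal to $b$, contributes

$$N^{-1}\sum_i\big\{(w^{\mathrm T}X_i)^2\,\partial_js_j(b^{\mathrm T}X_i)-(b^{\mathrm T}X_i)_j\,s_j(b^{\mathrm T}X_i)\big\}.$$

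Sum over $j$ and over an orthonormal basis of $b^\perp$. With $q=p-d$, $f=\delta s$ and $\phi=\operatorname{div}s$, we obtain

$$-\operatorname{div}\Delta_s(b)=\frac qN\sum_if(b^{\mathrm T}X_i)-e(b),\qquad e(b)=\frac1N\sum_i(|Q_bX_i|^2-q)\,\phi(b^{\mathrm T}X_i).\tag5$$

Note that $Ee(\beta)^2=O(r^2)$. By Liouville's formula, the conditional density of $\Phi_t(\beta)$ given $\mathbf X$, relative to the uniform law, is

$$\varrho_t(b)=\exp\Big\{-\int_0^t\operatorname{div}\Delta_s(\Phi_{-u}b)\,du\Big\},\qquad L_N=\varrho_1 .$$

*Case $f=0$.* A change of variables gives $E|\partial_t\varrho_t(\beta)|=E|e(\beta)|$. Hence $E|L_N-1|=O(r)$, as required.

*Case $f\ne0$.* Now $p=O(\sqrt N)$. We claim that $e(b)=o_p(1)$ uniformly over $b\in\mathrm{St}$ with $\|b-\beta\|\le Mr$. Put $w_i=|W_i|^2-q$. Replacing $|Q_bX_i|^2-q$ with $w_i$ changes $e(b)$ by $O_p(r)$, because the difference is $|T_i|^2-|b^{\mathrm T}X_i|^2$. Taylor's formula then gives

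$$e(b)=e(\beta)+\Big\langle N^{-1}\sum_iw_iX_i\nabla\phi(T_i)^{\mathrm T},\,b-\beta\Big\rangle+O_p\big(r+r^2\max_i|w_i|\big).$$

Given $\beta$, the summands in the inner product are independent and centered, with second moment $O(p^2)$. That term is therefore $O_p(rp/\sqrt N)$. Since $Ew_i^8=O(p^4)$, we have $r^2\max_i|w_i|=O_p(r^2p^{1/2}N^{1/8})=O_p(N^{-1/8})$. This proves the claim.

Combine (4), (5) and Lemma 2(a),(c), and use $\langle\nabla f,s\rangle=\|f\|^2$. The result is

$$\log L_N(\beta,\mathbf X)=\frac qN\sum_if(T_i)-\frac{qp}{2N}\|f\|^2+o_p(1).$$

The central limit theorem completes the proof. ∎

Now fix $g\in\mathcal H$ with $R(g)<\infty$, and let $s$ be as in Lemma 4. Put

$$\widetilde Q=Q_{U(\beta+\Delta_g)},\qquad \zeta_N=r^{-2}\langle\widetilde Q\beta,\Delta_s\rangle.$$

Along a further subsequence, $(\lambda_g,\zeta_N,L_N)$ converges in distribution to a triple $(\lambda,\zeta,L)$. Here $\lambda\sim\nu_g$, $L$ has the law of $e^{\tau Z-\tau^2/2}$, and $\zeta^2\le\lambda\|s\|^2$ by Cauchy–Schwarz.

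**Lemma 5.** *For every continuous $h:[0,\infty]\to\mathbb R$,*

$$\int h\,d\nu_{g+s}=E\big\{L\,h(\lambda-2\zeta+\|s\|^2)\big\}.$$

*Proof.* We use Le Cam's first and third lemmas [13, Chapter 6]. They state that if statistics $S_N$ and densities $L_N$ converge jointly in distribution to $(S,L)$ with $EL=1$, then the laws with densities $L_N$ are contiguous to the reference laws, and under them $Eh(S_N)\to E\{Lh(S)\}$.

Take $\beta'$ from Lemma 4. By contiguity and Lemma 2(d),

$$\beta+\Delta_{g+s}=\beta'+\Delta_g(\beta')+o_p(r),\qquad \beta=\beta'-\Delta_s(\beta')+o_p(r).$$

Define $S_N(\beta,\mathbf X)=\|\widetilde Q(\beta-\Delta_s)\|^2/r^2$. The last display and stability give

$$\lambda_{g+s}^{1/2}=S_N(\beta',\mathbf X)^{1/2}+o_p(1).$$

Since $\lambda_g$ is tight, $\widetilde Q=Q_\beta+O_p(r)$, and so $\|\widetilde Q\Delta_s\|/r\to\|s\|$. Therefore $S_N(\beta,\mathbf X)=\lambda_g-2\zeta_N+\|s\|^2+o_p(1)$. Le Cam's third lemma gives the result. ∎

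### A.6 Proofs of Theorems 2 and 3

By Lemma 3, the limit risk of $U(\widehat\beta)$ along our subsequence is $v+R(a)$. This proves part 1 of Theorem 2.

**A consequence of safety.** Let $m:\mathbb R^d\to\mathbb R^d$ be bounded, with $Em(T)=0$ and $Em(T)T^{\mathrm T}=I$. Choose simplex vertices $u_1,\dots,u_{d+1}$ with $\sum u_h=0$ and $\sum u_hu_h^{\mathrm T}=(d+1)I$. For small $\epsilon>0$, define a link by

$$P(Y=h\mid T)=\{1+\epsilon u_h^{\mathrm T}m(T)\}/(d+1).$$

Then $\mu_h=\epsilon u_h$ and $C=\epsilon^2I$, so Proposition 1 gives $a(t)=m(t)-t$ for SIR. These fields are dense in $\mathcal H$, because a dense linear subspace meets every closed affine subspace of finite codimension in a dense subset. If $U$ is safe, then $R(a)\le\|a\|^2$ for these fields. By lower semicontinuity,

$$R(a)\le\|a\|^2\qquad\text{for all }a\in\mathcal H.\tag6$$

**Part 2.** Let $g=\Pi a$, and let $s\in\mathcal A$ satisfy $\delta s=0$. For every real $t$, Lemma 5 applies to $ts$, with $L=1$ and with $t\zeta$ in place of $\zeta$. By (6) and $g\perp s$,

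$$R(g)-2tE\zeta+t^2\|s\|^2=R(g+ts)\le\|g\|^2+t^2\|s\|^2 .$$

This forces $E\zeta=0$, and hence $R(g+s)\ge\|s\|^2$.

By Lemma 1, choose such fields $s_k\to a-\Pi a$. The laws $\nu_{g+s_k}$ converge weakly to $\nu_a$. By Lemma 5, they are all stochastically dominated by the integrable variable $2\lambda+2\sup_k\|s_k\|^2$. Their means therefore converge, and $R(a)\ge\|a-\Pi a\|^2$.

**Part 3.** Pass to a subsequence along which $p/\sqrt N$ converges. By (6), $R(0)=0$. Apply Lemma 5 with $g=0$, so that $\lambda=\zeta=0$. It shows that $\nu_s$ is the point mass at $\|s\|^2$ for every $s\in\mathcal A$. Weak continuity extends this to all of $\mathcal H$, and Lemma 3 gives the claim. ∎

**Theorem 3.** Start from a subsequence that attains the lower limit. By Lemma 3 and Fatou's lemma, that limit is at least $v_0+v_1+R(a_0)+R(a_1)$. We may assume $R(a_0)<\infty$ and $s\ne0$. Apply Lemma 5 with $g=a_0$, and put $x=\zeta/\|s\|^2$, so that $\lambda\ge x^2\|s\|^2$. Then

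$$R(a_0)+R(a_1)\ge\|s\|^2E\{x^2+L(x-1)^2\}\ge\|s\|^2E\frac{L}{1+L},$$

where the last step minimizes over $x$. Substituting the law of $L$ gives the stated bound. ∎
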